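# A speed-up theorem for steepest descent with monotone and nonmonotone Armijo rules on smooth convex problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the usual line search rules cost steepest descent a power of the iteration count, in the worst case over smooth convex functions of unrestricted dimension. The rules considered ask for sufficient decrease from the largest of boundedly many past values, up to a total slack proportional to the initial optimality gap. Within the rule, the steps may be chosen in any way, even with full knowledge of the function. If such steps guarantee the rate $N^{-p}$ with $p>1$, then a random schedule fixed in advance guarantees the rate $N^{-q}$ in expectation for every $q<(5p+1)/(7-p)$. The faster rate is also reached by an Armijo rule whose total slack is scaled by the squared distance to the solution. It follows that the optimal exponents differ by at least $0.01$. We prove that the faster schedules exist but do not compute them.

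## KEYWORDS

Unconstrained optimization; Nonmonotone line search; Combination rule; Steepest descent; Worst-case convergence rate.

## INTRODUCTION

Line searches are the standard safeguard in unconstrained optimization, so it matters how much speed they give up. We study the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

where $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer at distance $R$ from the initial point $x_0$. The steepest descent method is

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\quad \alpha_k\ge 0. \tag{2}$$

The Armijo rule[1], and likewise the Goldstein and Wolfe rules, accept $\alpha_k$ only if

$$f(x_{k+1})\le f(x_k)-\rho\alpha_k\|g_k\|^2 . \tag{3}$$

To permit longer steps in narrow valleys, Grippo, Lampariello and Lucidi[2] replaced $f(x_k)$ in (3) by a maximum of recent values, and Zhang and Hager[3] replaced it by a running average. Li and Fukushima[4] used a summable additive slack. Hu and Wang[5] observed that maxima and averages give no freedom when $x_0$ already lies near the bottom of a valley. They proposed a combination rule with a multiplicative slack and supported it by experiments. Complexity analyses of nonmonotone rules, such as [6], give upper bounds but do not show that a larger slack improves the order of convergence.

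Much is known when the steps are fixed in advance. Long steps give the error $O(LR^2N^{-p})$ after $N$ iterations, with the silver exponent $p=\log_2(1+\sqrt2)=1.2715\ldots$[7,8]. Following the lower bound of Ma and Chen[9], this exponent was shown to be optimal for deterministic predetermined schedules[10,11]. These lower bounds construct the function after seeing the schedule, so they do not apply to a line search. Indeed, adaptive and random steps reach the larger exponent $51/40$[12], and the best exponent for such steps is unknown.

This leaves the question whether some way of choosing steps within a classical rule is as fast as the best unrestricted choice. We prove that it is not, for any fixed memory, any fixed Armijo constant and any total slack proportional to the initial gap. Since neither optimal exponent is known, we use a ***speed-up argument***: from any rate $N^{-p}$, $p>1$, attained under the rule, we derive a strictly better rate with a larger slack.

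The argument has two parts. First, on a suitably enlarged problem, the rule forces $\sum\|x_{k+1}-x_k\|^2$ to be small. Second, we hide many copies of a given problem in one convex function and release them at different times. Most copies are then solved during a short portion of the run, and that portion is a faster method for the given problem.

## Nonmonotone line search rule with slack

This section fixes the problems and rules to be compared.

**Assumption 1** *A problem is a pair $(f,x_0)$, where $f:\mathbb R^n\to\mathbb R$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ attains its minimum value $0$. The dimension $n$ is arbitrary. We write $x^*$ for the minimizer nearest to $x_0$, and $R=\|x_0-x^*\|$.*

A *run* is a finite sequence of steps (2). Put
$$f_k=f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad t_k=\alpha_0+\dots+\alpha_{k-1}.$$
The *length* of a run is $\sum\alpha_k$, and its *variation* is $\sum\|s_k\|^2$.

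**Nonmonotone rule with slack.** *Let $M\ge1$ be an integer, $0<\rho\le1$ and $m(k)=\min[k,M-1]$. With numbers $\nu_k\ge0$, each step satisfies*

$$f_{k+1}\le\max_{0\le r\le m(k)}f_{k-r}-\rho\alpha_k\|g_k\|^2+\nu_k. \tag{4}$$

*The class $\mathcal A(M,\rho,C)$ consists of the runs satisfying (4) with $\sum\nu_k\le Cf_0$. The class $\mathcal B$ consists of the runs satisfying (4) with $M=1$, $\rho=1$ and $\sum\nu_k\le2LR^2$.*

The slack in $\mathcal B$ is the larger one when $f_0\ll LR^2$, as happens near the bottom of a long valley.

The classical rules with fixed parameters all produce runs in some class $\mathcal A$. Rule (3) has $M=1$, $C=0$, and the rule of [2] has $C=0$.

The rule of [3], with averaging parameters bounded away from $1$, uses reference values $V_0=f_0$ and $V_{k+1}=(1-\omega_k)V_k+\omega_kf_{k+1}$, where $1\ge\omega_k\ge\omega>0$. Since
$$0\le V_{k+1}-f_{k+1}\le(V_k-V_{k+1})/\omega,$$
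it satisfies (4) with $M=1$, $\nu_k=V_k-f_k$ and $C=1/\omega$.

For $f\ge0$, the combination rule of [5] is
$$f_{k+1}\le\sum_{r=0}^{m(k)}\lambda_{kr}\beta^{h_{kr}}f_{k-r}-\rho\alpha_k\|g_k\|^2 .$$
Here the $\lambda_{kr}$ are convex weights, $\beta\ge1$, $h_{kr}\ge0$, and the numbers $h_k=\sum_rh_{kr}$ have a finite sum $S$. Let $c_k=\beta^{h_0+\dots+h_{k-1}}$. By induction, $f_j\le c_kf_0$ for $j\le k$. Hence (4) holds with $\nu_k=(c_{k+1}-c_k)f_0$, and $C=\beta^S-1$.

## Proof for the speed-up theorem

We begin with a definition and five lemmas.

**Definition 1** *An exponent $p>0$ is attainable by a class of runs if there is a constant $K$ such that, for every $N\ge1$, every problem has a run in that class with at most $N$ steps and final value at most $KLR^2N^{-p}$.*

*It is attainable by random schedules if there is a constant $K$ and, for every $N$, a probability distribution of $(\gamma_0,\dots,\gamma_{N-1})\in[0,\infty)^N$, independent of the problem, such that the steps $\alpha_k=\gamma_k/L$ give $\mathbb E f_N\le KLR^2N^{-p}$ for every problem.*

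The first notion asks only that a good run exist. It therefore covers every deterministic or randomized way of proposing steps, with trial evaluations free of charge.

Below, $A\lesssim B$ means that $A$ is at most a constant times $B$. Such constants, and the meaning of "large", depend only on the fixed parameters of the class, the exponents and $K$.

Given problems $(f^i,x_0^i)$ and weights $\omega_i>0$, their *weighted sum* is
$$F(y)=\sum_i\omega_if^i\big(y^i/\sqrt{\omega_i}\big),\qquad y_0^i=\sqrt{\omega_i}\,x_0^i .$$
It has $L=\max L_i$. A run on $F$ amounts to runs with the same step-lengths on all the $f^i$. The value, the squared gradient norm, $R^2$ and the variation for $F$ are the weighted sums of the corresponding quantities for the $f^i$. An *average* has equal weights adding up to $1$, and $U\oplus G$ denotes a sum with both weights equal to $1$.

For an integer $T\ge2$, a problem has *size $T$* if its gradient is $13$-Lipschitz, $f_0\le20T$ and $R\le10T$. An average of problems of size $T$ has size $T$.

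We now construct a *gate*, which holds a given problem still until a prescribed time. Its data are:

- a problem $(\psi,w_0)$ with $L=1$, and a number $E>0$ with $\psi(w_0)\le E$;
- an opening time $b\in[0,2T]$;
- a convex function $\ell:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and has a $1$-Lipschitz derivative.

Write $u_+=\max(u,0)$, and let
$$\varphi(u)=\tfrac12-u+\tfrac12u_+^2,\qquad \Phi(u)=\int_0^u\min(1,y_+/E)\,dy .$$
The gate is the function

$$\Gamma(z,v,w)=3\varphi(z-6T)+\Phi\big(\psi(w)-\psi(w_0)+\ell(z-v-3b)\big), \tag{5}$$

started at $(0,0,w_0)$. Along a run on $\Gamma$, let $a_k=z_k-v_k-3b$, and let $\chi_k\in[0,1]$ be the value of $\Phi'$ in (5) at the $k$th iterate.

**Lemma 3.1** *The gate is a problem of size $T$. Every run on it has the following properties.*

*(a) $w_{k+1}=w_k-\alpha_k\chi_k\nabla\psi(w_k)$. Moreover, $\chi_k=1$ if $\ell(a_k)\ge2E$ or $\psi(w_k)\ge2E$.*

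*(b) If $t_k\le b$, then $w_{k+1}=w_0$ and $a_{k+1}=3(t_{k+1}-b)$.*

*(c) If $t_k\le2T$, then $a_{k+1}\ge a_k+\alpha_k(3-2\ell'(a_k))$.*

*(d) If $t_k\le T$, then $\Gamma_k\ge9T$.*

**Proof.** The function $\Phi$ is convex and nondecreasing, so $\Gamma$ is convex. It is nonnegative and vanishes at $(6T+1,6T+1,w_0)$. Hence $R^2\le2(6T+1)^2\le100T^2$. Its initial value is $18T+3/2\le20T$.

The function $P=\psi(w)+\ell(z-v-3b)$ is nonnegative and has a $2$-Lipschitz gradient, so $\|\nabla P\|^2\le4P$. The second term of (5) has gradient $\chi\nabla P$, where $\chi=\Phi'(P-\psi(w_0))$. The factor $\chi$ equals $1$ where $P\ge2E$, and $\Phi'$ is $1/E$-Lipschitz. Along any line with unit speed, the locally Lipschitz map $\chi\nabla P$ therefore has derivative of norm at most $2+8E/E=10$ almost everywhere. The first term of (5) adds $3$ to this Lipschitz constant.

Statement (a) follows from (5). The other coordinates satisfy
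$$z_{k+1}=z_k-\alpha_k\big(3\varphi'(z_k-6T)+\chi_k\ell'(a_k)\big),\qquad v_{k+1}=v_k+\alpha_k\chi_k\ell'(a_k).$$
Since $\varphi'\ge-1$ and $\ell'\ge0$, we have $z_k\le3t_k$, which gives (d). For $t_k\le2T$ it also gives $\varphi'(z_k-6T)=-1$, and (c) follows.

If $t_k\le b$ and the $k$th iterate is $(3t_k,0,w_0)$, then $\chi_k=0$, so the next iterate is $(3t_{k+1},0,w_0)$. Induction proves (b). ∎

The next problem reacts to a long step wherever that step occurs. A single one-sided Huber function serves a similar purpose for a known schedule, for example in [11].

**Lemma 3.2** *For each $M$ and $T$ there is a problem $U$ of size $T$, an average of gates, with the following property. In any run on $U$, if $t_k\le T$ and $\bar\alpha=\min(\alpha_k,T)\ge2$, then*

$$U_{k+1}\gtrsim\frac{\bar\alpha^3}{T\log T}. \tag{6}$$

*Moreover, at every iterate $u_j$ with $k<j\le k+M$ and $t_j\le2T$,*

$$\|\nabla U(u_j)\|^2\gtrsim\frac{\bar\alpha^3}{T\log T}\prod_{k<i<j}(1+\alpha_i)^2. \tag{7}$$

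**Proof.** Take $\psi(w)=\frac1{2M}\sum_{r=1}^Mr\,w(r)^2$ on $\mathbb R^M$. Start it at a point with equal coordinates and value $E$. Steps $\gamma_i$ multiply the $r$th coordinate by $P(r/M)$, where $P(y)=\prod_i(1-\gamma_iy)$.

The expression $(\sum_r rP(r/M)^2)^{1/2}$ is a norm on the polynomials of degree less than $M$, so it dominates a multiple of $|P(-1)|$. Thus, after fewer than $M$ steps,

$$\psi(w)\ge c_0E\prod_i(1+\gamma_i)^2,\qquad \|\nabla\psi(w)\|^2\ge\frac2M\psi(w), \tag{8}$$

where $c_0>0$ depends only on $M$.

Put $\Lambda=\max(1,\sqrt{2/c_0})$ and $\ell(a)=a_+^2/(8\Lambda)$. For each $b\in\{1,\dots,2T\}$ and each power of two $\sigma\in[1,T]$, form the gate with
$$\psi(w_0)=E=4^{-M}\sigma^2/(16\Lambda).$$
Let $U$ be the average of these gates. Each has weight $\gtrsim1/(T\log T)$.

Given $k$, choose $\sigma\in(\bar\alpha/2,\bar\alpha]$. There are at least $\bar\alpha/4$ integers $b\in(t_k,t_k+\bar\alpha/2]$. For each corresponding gate, Lemma 3.1(b) gives $w_{k+1}=w_0$ and $a_{k+1}\ge\sigma$. Its value is then at least $\Phi(2E)\ge E\gtrsim\bar\alpha^2$. Summing over these gates proves (6).

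For the same gates we show by induction that $\chi_j=1$ in the stated range of $j$. If $\alpha_i\le\Lambda$ for all $k<i<j$, Lemma 3.1(c) gives $a_{i+1}\ge a_i/2$ at each of these steps. Then $a_j\ge2^{-M}\sigma$, so $\ell(a_j)\ge2E$. If one of these steps exceeds $\Lambda$, the induction hypothesis and (8) give $\psi(w_j)\ge2E$. In both cases $\chi_j=1$.

Therefore (8) applies with the steps $\alpha_i$, $k<i<j$, and the $w$-component of the gate's gradient is $\nabla\psi(w_j)$. Summing over the gates proves (7). ∎

**Lemma 3.3** *Suppose $p$ is attainable, with constant $K$, by a class of runs that satisfy $f_k\le cf_0$ for all $k$, where $c$ is fixed. Let $T$ be large, let $N=\lceil(300KT)^{1/p}\rceil$, and let $G$ be any problem of size $T$. Then the run provided by Definition 1 for $F=U\oplus G$ has length greater than $T$, and*

$$\alpha_k\le\eta:=c_1(T^2\log T)^{1/3}\quad\text{whenever }t_k\le T, \tag{9}$$

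*with a constant $c_1$. Furthermore, $p\le3/2$.*

**Proof.** For $F$ we have $L=13$, $F_0\le40T$ and $R^2\le200T^2$. The final value is at most $2600KT^2N^{-p}<9T$. By Lemma 3.1(d), the length exceeds $T$. Since $U_{k+1}\le40cT$, inequality (6) gives $\min(\alpha_k,T)^3\lesssim T^2\log T$. For large $T$ this proves (9).

For the last assertion, put $n=2N^2$ and take $G(y)=\frac1{2n}\sum_{r=1}^n r\,y(r)^2$, with all initial coordinates equal to $n^{-1/2}$. Let $P(y)=\prod_k(1-\alpha_ky)$. The bound on the final value gives $|P(r/n)|\le n\sqrt{18T}$ for $0\le r\le n$.

Write $\|\cdot\|_\infty$ for the maximum modulus on $[0,1]$. For polynomials of degree at most $N$, the inequalities of Markov and Chebyshev[13] give
$$\|P'\|_\infty\le2N^2\|P\|_\infty,\qquad |P(-y)|\le e^{2N\sqrt y}\|P\|_\infty\quad(y>0).$$
The first yields $\|P\|_\infty\le2n\sqrt{18T}$. The second, together with (9), yields
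$$\frac T{2\eta}\le\log P(-1/\eta)\le\frac{2N}{\sqrt\eta}+O(\log T).$$
Hence $T^{1/p}\gtrsim N\gtrsim T^{2/3}(\log T)^{-1/6}$, and $p\le3/2$. ∎

Runs in $\mathcal A(M,\rho,C)$ satisfy $f_k\le(1+C)f_0$, so Lemma 3.3 applies to them. In the next two lemmas, assume that $p>1$ is attainable by this class, and put

$$\theta_0=\begin{cases}1/6,&M=1,\\ (1-1/p)/6,&M>1.\end{cases} \tag{10}$$

**Lemma 3.4** *For large $T$, every problem $G$ of size $T$ has a run with at most $N\lesssim T^{1/p}$ steps, all step-lengths at most $\eta$, length greater than $T/2$, and variation $\lesssim T^{2-2\theta_0}\log T$.*

**Proof.** Take the run on $F=U\oplus G$ from Lemma 3.3. We retain the steps with $t_k\le T/2$. It suffices to bound their variation on $F$, so $g_k$ and $s_k$ now refer to $F$. By (9), each retained step is followed by at least $M$ further steps of the original run, and $t_{k+M}\le T$.

Define
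$$\tilde F_k=F_k+\sum_{i\ge k}\nu_i,\qquad W_k=\max_{0\le r\le m(k)}\tilde F_{k-r}.$$
Rule (4) gives

$$\tilde F_{k+1}\le W_k-\rho\alpha_k\|g_k\|^2. \tag{11}$$

Thus $W_k$ is nonnegative and nonincreasing, with $W_0\lesssim T$. Setting $\delta_k=W_k-W_{k+M}$, we obtain

$$\alpha_k\|g_k\|^2\lesssim T,\qquad\sum_k\delta_k\le MW_0\lesssim T. \tag{12}$$

Fix a retained step $k$, and choose $l\in[k,k+M-1]$ with $\tilde F_{l+1}=W_{k+M}$. For $k\le i\le l$ let $D_i=W_k-\tilde F_{i+1}$. Then $D_l=\delta_k$, and $D_i\ge\rho\alpha_i\|g_i\|^2$ by (11). Smoothness gives $\tilde F_{i+1}-\tilde F_i\le\frac{13}2\alpha_i^2\|g_i\|^2$. Hence, for $k<i\le l$,
$$D_{i-1}=D_i+\tilde F_{i+1}-\tilde F_i\le\Big(1+\frac{13\alpha_i}{2\rho}\Big)D_i .$$
It follows that

$$\alpha_j\|g_j\|^2\lesssim\delta_k\prod_{j<i\le l}(1+\alpha_i),\qquad k\le j\le l. \tag{13}$$

Let $\Pi=\prod_{k<i\le l}(1+\alpha_i)$ and $\xi=T^{4\theta_0}$. For large $T$ we have $\xi\ge2$. There are three cases.

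*Case 1: $\alpha_i<1$ for all $k<i\le l$.* Then $\Pi\le2^M$. By (13) with $j=k$ and (9), $\|s_k\|^2\lesssim\eta\delta_k$.

*Case 2: Case 1 fails and $\alpha_k<\xi$.* By (12), $\|s_k\|^2\lesssim\xi T$.

*Case 3: Case 1 fails and $\alpha_k\ge\xi$.* Let $j$ be the last index in $(k,l]$ with $\alpha_j\ge1$. By (13) and (7),
$$\delta_k\gtrsim\alpha_j\|g_j\|^2\gtrsim\frac{\alpha_k^3}{T\log T}\,\alpha_j\prod_{k<i<j}(1+\alpha_i)^2\gtrsim\frac{\alpha_k^3}{T\log T}\,\Pi .$$
Inserting this bound on $\Pi$ into (13) at index $k$ gives
$$\alpha_k\|g_k\|^2\lesssim\frac{\delta_k^2\,T\log T}{\alpha_k^3}.$$
Take the geometric mean with the first bound in (12) and multiply by $\alpha_k$. This yields
$$\|s_k\|^2\lesssim\delta_kT\sqrt{(\log T)/\xi}.$$

If $M=1$, only Case 1 occurs. The variation is then $\lesssim\eta T\lesssim T^{5/3}\log T$, as required.

If $M>1$, the variation is
$$\lesssim\eta T+N\xi T+T^2\sqrt{(\log T)/\xi}.$$
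Here $N\lesssim T^{1-6\theta_0}$ and $\theta_0<1/6$, so each term is $\lesssim T^{2-2\theta_0}\log T$. ∎

Lemma 3.4 covers length of order $T$ in about $T^{1/p}$ steps. We now obtain the same average step-length over a much shorter length $\tau$.

**Lemma 3.5** *Fix $0<\theta<\theta_0$, and put*

$$q=\frac{p(1-\theta)}{1-p\theta},\qquad\varepsilon=\theta_0-\theta. \tag{14}$$

*Let $\tau$ be large and $E>0$. Every problem $(\psi,w_0)$ with $L=1$ and $\psi(w_0)\le E$ has a run with $\lesssim\tau^{1/q}$ steps, all step-lengths at most $\tau$, length at least $\tau$, and variation at most $\tau^{1-\varepsilon}E$.*

**Proof.** Note that $p\theta<1$, because $p\le3/2$. Replacing $\psi$ by $\omega\psi(\cdot/\sqrt\omega)$ and $w_0$ by $\sqrt\omega\,w_0$ multiplies values and variations by $\omega$. We may therefore assume $E=\tau$.

Put
$$T=\lceil\tau^{1/(1-\theta)}\rceil,\qquad J=\lfloor T/(10\tau)\rfloor .$$
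For large $\tau$ we have $J\gtrsim T/\tau$. We also have $\eta\le\tau$, since $\theta<1/6$.

Let $\ell(a)=\int_0^a\min(1,y_+)\,dy$. Let $G$ be the average of the $J$ gates built from $(\psi,w_0)$, $E$ and $\ell$, with opening times $b_j=5\tau j$, $0\le j<J$. Take the run of Lemma 3.4 on $G$.

Let $I_j$ be the set of its steps with $b_j<t_k\le b_j+5\tau$, and let $Q_j$ be its variation on gate $j$. The sets $I_j$ are disjoint, and the mean of the $Q_j$ is the variation on $G$. At most a third of a list of nonnegative numbers can exceed three times their mean. So some $j$ satisfies both
$$|I_j|\le\frac{3N}J\lesssim\tau\,T^{1/p-1}\lesssim\tau^{1/q},\qquad Q_j\lesssim T^{2-2\theta_0}\log T .$$
Since $2(1-\theta_0)/(1-\theta)<2-\varepsilon$, we have $Q_j\le\tau^{2-\varepsilon}=\tau^{1-\varepsilon}E$ for large $\tau$.

Consider the $w$-component of this gate. By Lemma 3.1(b), it equals $w_0$ when the steps in $I_j$ begin. By Lemma 3.1(a), these steps form a run on $\psi$ with step-lengths $\alpha_k\chi_k\le\tau$. Its variation is at most $Q_j$.

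It remains to bound its length. Since $\ell'\le1$, Lemma 3.1(b),(c) give $a_k\ge t_k-b_j$ for $k\in I_j$. If also $t_k>b_j+3\tau$, then $\ell(a_k)\ge3\tau-\frac12\ge2E$, so $\chi_k=1$. The first such step begins by time $b_j+4\tau$, because $\eta\le\tau$. The last ends after time $b_j+5\tau$, because the run on $G$ has length greater than $T/2\ge b_j+5\tau$. These steps alone have length at least $\tau$. ∎

We can now prove the main result.

**Theorem 3.1** *Under Assumption 1, fix $M\ge1$, $0<\rho\le1$ and $C\ge0$. Suppose $p>1$ is attainable by $\mathcal A(M,\rho,C)$. Then every positive exponent less than*

$$\bar q=\begin{cases}\dfrac{5p}{6-p}=p+\dfrac{p(p-1)}{6-p},&M=1,\\[3mm] \dfrac{5p+1}{7-p}=p+\dfrac{(p-1)^2}{7-p},&M>1,\end{cases} \tag{15}$$

*is attainable by $\mathcal B$, and is also attainable by random schedules.*

**Proof.** As $\theta$ increases to $\theta_0$, the exponent $q$ in (14) tends to $\bar q$. It is enough to treat each such $q$. By scaling, take $L=1$. We may assume $R>0$.

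Let $\tau_i=2^i\tau_0$ and $E_i=3R^2/\tau_i$. Choose the integer $\tau_0$ so large that Lemma 3.5 applies to every $\tau_i$ and $\sum_i\tau_i^{-\varepsilon}\le1/3$. We select a run as follows.

**Construction (I)**

*Step 1.* Take $\tau_0$ steps with $\alpha_k=1$. Set $i=0$.

*Step 2.* From the current point, take the run of Lemma 3.5 with $\tau=\tau_i$ and $E=E_i$.

*Step 3.* Cut this run at an iterate with the least function value. Increase $i$ by one and return to Step 2.

We must check that the current value is at most $E_i$ when round $i$ begins.

In Step 1, $\|s_k\|^2\le2(f_k-f_{k+1})$. So the values do not increase, and the variation is at most $2f_0\le R^2$. Round $i$, if it is defined, has variation at most $3R^2\tau_i^{-\varepsilon}$. Hence the run formed by Step 1, the earlier cut rounds and the whole current round has variation at most $2R^2$.

Convexity gives
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha_kf_k+\|s_k\|^2 .$$
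Summing along this run, we obtain

$$2\sum_k\alpha_kf_k\le3R^2. \tag{16}$$

Applied to Step 1 alone, (16) shows that its last value is at most $E_0$. Round $i$ has length at least $\tau_i$, so its least value is at most $3R^2/(2\tau_i)=E_{i+1}$. By induction, every round is defined.

The number of steps up to the end of round $i$ is at most $K_1\tau_i^{1/q}$, for a constant $K_1\ge1$. Given $N$, stop after the last round for which this bound is at most $N$. The final value is at most
$$3R^2/\tau_{i+1}\le3K_1^qR^2N^{-q}.$$
If there is no such round, then $N$ is bounded by a constant and the empty run suffices. Thus every problem has a run of at most $N$ steps with final value at most $K_2R^2N^{-q}$, step-lengths at most $N^q$, and variation at most $2R^2$.

By smoothness, $f_{k+1}\le f_k-\alpha_k\|g_k\|^2+\frac12\|s_k\|^2$. Taking $\nu_k=\frac12\|s_k\|^2$ shows that this run belongs to $\mathcal B$.

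For random schedules we use the standard separation proof of the minimax theorem. Let $X=[0,N^q]^N$ and $\zeta=K_2N^{-q}$. Each problem with $L=1$ and $R\le1$ defines a continuous function $e$ on $X$, namely the value $f_N$ produced by a given list of steps. Padding the run above with zero steps shows that $\min e\le\zeta$.

The set $\mathcal E$ of these functions is convex, since convex combinations correspond to weighted sums of problems. It is disjoint from the open convex set
$$\mathcal O=\{u\in C(X):\min u>\zeta\}.$$
By the Hahn–Banach and Riesz theorems, there is a nonzero signed measure $\pi$ on $X$ with
$$\int e\,d\pi\le\int u\,d\pi\qquad(e\in\mathcal E,\ u\in\mathcal O).$$
Adding a nonnegative function preserves $\mathcal O$, so $\pi$ is positive. Normalize it to have mass $1$, and let $u$ run through constants decreasing to $\zeta$. Then $\int e\,d\pi\le\zeta$ for every $e\in\mathcal E$. Scaling gives the assertion for all $L$ and $R$. ∎

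**Corollary 3.1** *Let $p^*$ be the supremum of the exponents attainable by $\mathcal A(M,\rho,C)$. Then $p^*+0.01$ is attainable both by $\mathcal B$ and by random schedules. If $M=1$, the same holds for $p^*+0.05$.*

**Proof.** We first show that the silver exponent is attainable in both senses. The silver schedule of order $i\ge1$ has $N=2^i-1$ positive steps with sum $H=(1+\sqrt2)^i-1$. For every problem with a $1$-Lipschitz gradient it satisfies
$$Hf_N\le\tfrac12R^2+\sum_k\alpha_k\Big(f_k-g_k^T(x_k-x^*)+\tfrac12\|g_k\|^2\Big).$$
This is the primitive-schedule inequality in [14, Section 2], with two nonnegative terms dropped from the left side.

Scale the problem so that $L=1/2$. Then $f_k-g_k^T(x_k-x^*)\le-\|g_k\|^2$, and therefore
$$2Hf_N+\sum_k\alpha_k\|g_k\|^2\le2LR^2 .$$
This gives the silver rate. For other horizons, use the longest such schedule that fits. The numbers $\nu_k=f_{k+1}-f_k+\alpha_k\|g_k\|^2$ are nonnegative by convexity, and their sum is at most $2LR^2$. So the run belongs to $\mathcal B$.

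The silver exponent exceeds $1.27$. This settles the first assertion when $p^*\le1.26$, and the second when $p^*\le1.22$. Otherwise apply Theorem 3.1 with $p$ close to $p^*$. The gain in (15) exceeds $0.011$ when $p\ge1.26$. For $M=1$ it exceeds $0.056$ when $p\ge1.22$. ∎

## Numerical values of the exponents

TABLE 1 evaluates (15), rounded down. Each row is conditional: if $p$ is attainable under the rule, then every exponent below $\bar q$ is attainable by $\mathcal B$ and by random schedules. No numerical experiments are involved.

**TABLE 1 : Exponents given by Theorem 3.1**

| $p$ | $\bar q$ for $M=1$ | $\bar q$ for $M>1$ |
|---|---|---|
| 1.100 | 1.122 | 1.101 |
| 1.200 | 1.250 | 1.206 |
| 1.275 | 1.349 | 1.288 |
| 1.300 | 1.382 | 1.315 |

For example, if a monotone Armijo search matched the exponent $1.275$ of [12], then some random schedule would reach $1.349$.

## CONCLUSIONS

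For steepest descent on smooth convex problems of unrestricted dimension, no rule of the form (4) with fixed parameters and total slack proportional to the initial gap attains the optimal worst-case exponent. This holds however the steps are proposed. The result gives a quantitative form to the concern of Hu and Wang[5] about initial points near a valley bottom, even when there are no spurious local minima. It also shows that the scale of the slack matters: a total slack of $2LR^2$ permits a strictly better exponent than any fixed multiple of the initial gap.

The proof does not determine either optimal exponent or provide an efficient construction of the faster schedules. It makes no claim about BFGS directions. For rules with unbounded memory or without a sufficient decrease term, we have proved only the bound $p\le3/2$ of Lemma 3.3, which applies whenever the iterates stay in $\{x:f(x)\le cf(x_0)\}$ for a fixed $c$. Whether this confinement alone forces a suboptimal exponent remains open.
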